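# A SHORT PROOF OF THE WALKUP–WETS THEOREM ON STOCHASTIC PROGRAMS WITH RECOURSE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Extending a model of Dantzig [5], Walkup and Wets [11] studied the program

$$
\inf_{x\ge 0}\; E\Big\{cx+\inf\{qy \mid Tx+Wy=p,\ y\ge 0\}\Big\}, \tag{1.1}
$$

in which all the data $\xi=(c,q,p,T,W)$ may be random. Let $Q(x)$ be the expected value of the inner program, and let $K_2$ be the set of $x$ for which that program is almost surely feasible. Their principal conclusions form a theorem in three parts.

(A) If the cone generated by the columns of $W$ varies continuously on the support of $\xi$, then almost sure feasibility is equivalent to feasibility throughout the support. If a dual cone also varies continuously (the *$W$-condition*), there is a corresponding alternative for unboundedness [11, Theorems 3.7 and 3.11].

(B) The function $Q$ is always convex [11, Theorem 4.4].

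(C) If $W$ is fixed and $\xi$ is square integrable, then $Q(x)<+\infty$ exactly on $K_2$, and on $K_2$ the function $Q$ is either identically $-\infty$ or finite and Lipschitz [11, Theorem 4.5].

We prove all three at full strength, assuming no result from the theory of linear programming or of polyhedra.

The main difficulty lies in (C). The proof in [11] uses (A), reduces $W$ to full rank, represents the optimal value by basic solutions, and compares the linear pieces of a polyhedral function. Fixed recourse was developed further by Wets [13]. The shortest proofs known to us rest on Hoffman's error bound [6]. One may apply it to the dual program, as in Shapiro, Dentcheva and Ruszczyński [9, Chap. 2], or use it in the form of Lipschitz dependence of a polyhedron on its right-hand side [12]. Either way, the work has moved into the proof of the bound. The usual proofs of the bound invoke duality or a decomposition into sign-compatible elementary vectors, and then maximize over a finite family of submatrices or cones; see [3], [4], [6], [8].

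Our simplification is a direct, one-paragraph proof of the estimate that is needed (Lemma 2.4). It uses nearest points and one convergent subsequence, with no multipliers, bases, decompositions or enumeration. Statement (C) follows by integrating the estimate. The same lemma shows that finitely generated cones are closed, which is the only polyhedral fact needed for (A). The price is that we get no formula for the constant, but none is asserted in (C).

The estimate itself is a case of Hoffman's and is not new. The closest argument we know is Kager's proof that finitely generated cones are closed [7], which has a precursor in [2, Proposition 2.41]. Kager subtracts a limiting direction from a representation of smallest support. Retreating from points of least norm along a limiting direction is also the method of Bertsekas and Tseng [1] for existence theorems. Here that device is applied to the *displacement* from an arbitrary nonnegative vector to the nearest solution. This gives the full Lipschitz estimate for about the effort spent in [7] on closedness.

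Section 2 contains the definitions and two lemmas. In §3 we prove (A), following the idea of [11] but without its appeals to [10] and to the duality theorem. In §4, which needs only the first paragraph of §3, we prove (B) and (C). Appendix A gives a direct proof of the sufficient conditions for the $W$-condition in [11, Theorem 3.12], which were originally derived from the continuity theory of [10]. The appendix is not needed for (A), (B) or (C).

**2. Statement of the problem.** The matrices $c,q,p,T,W$ have sizes $1\times n$, $1\times\bar n$, $m\times 1$, $m\times n$, $m\times\bar n$. Their entries are the coordinates of a point $\xi\in R^N$, distributed according to a probability measure $\mu$ on a Borel set $\Xi\subset R^N$. The *support* $\tilde\Xi$ is the least relatively closed subset of $\Xi$ of full measure. Vectors carry the Euclidean norm and matrices the operator norm, both written $|\cdot|$. Put

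$$
Q(x,\xi)=\inf\{qy\mid Wy=p-Tx,\ y\ge0\},\qquad Q(x)=E\,Q(x,\xi), \tag{2.1}
$$

where $\inf\emptyset=+\infty$. As in [11], $c$ is assumed to have a finite mean $\bar c$, so that (1.1) is the problem of minimizing $\bar cx+Q(x)$ over $x\ge 0$.

For a measurable $f$ with values in $[-\infty,+\infty]$ we set $Ef=Ef^+-Ef^-$, with the rule $(+\infty)+(-\infty)=+\infty$ in force throughout. This is the expectation used in [11]. For constants $\alpha,\beta>0$,

$$
f\le \alpha g+\beta h\ \text{ almost surely}\quad\Longrightarrow\quad Ef\le \alpha Eg+\beta Eh. \tag{2.2}
$$

Indeed, there is nothing to prove if $Eg$ or $Eh$ is $+\infty$. Otherwise all three functions have integrable positive parts, and (2.2) is the usual monotonicity and linearity of the Lebesgue integral.

LEMMA 2.3. *For each $x$, the function $Q(x,\cdot)$ is Borel measurable.*

*Proof.* For real $a$, the set $\{\xi\in R^N\mid Q(x,\xi)<a\}$ is the projection of $\{(\xi,y)\mid y\ge0,\ Wy=p-Tx,\ qy<a\}$. The latter is the intersection of a closed set and an open set in a Euclidean space. Hence it is a countable union of compact sets, and so is its projection. ∎

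Write $\operatorname{pos}W=\{Wy\mid y\ge0\}$.

LEMMA 2.4. *For every matrix $W$ there is a constant $L$ such that, given any $y\ge0$ and any $t\in\operatorname{pos}W$, some $y'\ge0$ satisfies*

$$
Wy'=t,\qquad |y'-y|\le L\,|t-Wy|.
$$

*In particular, $\operatorname{pos}W$ is closed.*

*Proof.* Take for $y'$ the point nearest to $y$ in the nonempty closed convex set $\{z\ge0\mid Wz=t\}$. If no $L$ works for this choice, there are such triples $(y_k,t_k,y_k')$ for which $d_k=y_k'-y_k$ satisfies $|d_k|>k|Wd_k|$. Along a subsequence, $d_k/|d_k|$ tends to a unit vector $h$ with $Wh=0$. Fix $k$ in this subsequence so large that $\langle d_k,h\rangle>0$ and $d_k$ is positive in every coordinate in which $h$ is positive. Since $y_k\ge0$, the vector $y_k'=y_k+d_k$ is also positive in those coordinates. For small $\varepsilon>0$ we therefore have

$$
y_k'-\varepsilon h\ge0,\qquad W(y_k'-\varepsilon h)=t_k,\qquad |d_k-\varepsilon h|<|d_k|,
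$$

contrary to the choice of $y_k'$ as the nearest point.

With $y=0$, the estimate shows that a convergent sequence in $\operatorname{pos}W$ has a bounded sequence of nonnegative preimages. Any cluster point of these is a nonnegative preimage of the limit. ∎

**3. Feasibility sets.** In the notation of [11], let

$$
\begin{aligned}
K_2(\xi)&=\{x\mid p-Tx\in\operatorname{pos}W\}=\{x\mid Q(x,\xi)<+\infty\},\\
K_2&=\{x\mid x\in K_2(\xi)\text{ almost surely}\},\\
K_2^s&=\{x\mid Q(x)<+\infty\}.
\end{aligned}
$$

The definition of $E$ gives $K_2^s\subset K_2$.

For $\Sigma\subset\Xi$ put $\kappa(\Sigma)=\bigcap_{\xi\in\Sigma}K_2(\xi)$. Clearly $\kappa(\Sigma)\subset K_2$ whenever $\mu(\Sigma)=1$. For completeness we first record [11, Theorem 3.5], with the argument given there.

THEOREM 3.1. *The set $\Sigma=\{\xi\in\Xi\mid K_2\subset K_2(\xi)\}$ has measure $1$, and $K_2=\kappa(\Sigma)$. Consequently $K_2$ is closed and convex.*

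*Proof.* Each $K_2(\xi)$ is convex, and is closed by Lemma 2.4. The inclusion defining $\Sigma$ may therefore be tested on a countable dense subset of $K_2$. Thus $\mu(\Sigma)=1$ and $\kappa(\Sigma)\subset K_2$. The opposite inclusion holds by the definition of $\Sigma$. ∎

To replace $\Sigma$ by the support we need a continuity hypothesis. For closed convex cones $C,C'$, let $d(C,C')$ be the Hausdorff distance between their intersections with the closed unit ball. Besides $\operatorname{pos}W$ we consider

$$
D(W)=\operatorname{pos}[W^T,-W^T,I]=\{W^T\pi+s\mid \pi\in R^m,\ s\ge0\},
$$

which is also closed by Lemma 2.4. A point outside $D(W)$ is strictly separated from it by a linear form that is nonnegative on its generators. That is,

$$
u\notin D(W)\quad\Longrightarrow\quad \langle u,h\rangle<0\ \text{ for some } h\ge0 \text{ with } Wh=0. \tag{3.2}
$$

DEFINITION 3.3. The *$W$-condition* holds if $\operatorname{pos}W(\xi)$ and $D(W(\xi))$ are continuous functions of $\xi\in\tilde\Xi$ in the metric $d$.

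LEMMA 3.4. *Let a vector $t(\xi)$ and a closed convex cone $C(\xi)$ depend continuously on $\xi\in\tilde\Xi$. Then $\{\xi\in\tilde\Xi\mid t(\xi)\in C(\xi)\}$ is closed in $\tilde\Xi$. Hence it equals $\tilde\Xi$ if it has measure $1$.*

*Proof.* If $\xi_k\to\xi$ in $\tilde\Xi$ and $t(\xi_k)\in C(\xi_k)$, then

$$
\operatorname{dist}(t(\xi),C(\xi))\le|t(\xi)-t(\xi_k)|+|t(\xi_k)|\,d(C(\xi_k),C(\xi))\to0 .
$$

The second assertion is the minimality of the support. ∎

THEOREM 3.5. *If $\operatorname{pos}W(\xi)$ is continuous on $\tilde\Xi$, then $K_2=\kappa(\tilde\Xi)$. If the $W$-condition holds, then in addition either $Q(x)=-\infty$ for every $x\in K_2^s$, or $Q(x,\xi)$ is finite for every $x\in K_2$ and every $\xi\in\tilde\Xi$.*

*Proof.* For $x\in K_2$, Lemma 3.4 with $t=p-Tx$ and $C=\operatorname{pos}W$ gives $x\in\kappa(\tilde\Xi)$. This proves the first assertion. Under the $W$-condition, the same lemma with $t=q^T$ and $C=D(W)$ leaves two cases.

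In the first case, $q^T\in D(W)$ throughout $\tilde\Xi$. For each $\xi\in\tilde\Xi$ there is then a $\pi$ with $q\ge\pi^TW$, so every feasible $y$ has $qy\ge\pi^T(p-Tx)$. Feasible $y$ exist for $x\in K_2$ by the first assertion, so $Q(x,\xi)$ is finite.

In the second case, $q^T\notin D(W)$ with positive probability. For such $\xi$, adding large multiples of the vector $h$ of (3.2) to any feasible $y$ shows that $Q(x,\xi)=-\infty$. So for $x\in K_2^s$, the function $Q(x,\cdot)$ has an integrable positive part and equals $-\infty$ with positive probability. Hence $Q(x)=-\infty$. ∎

The following criteria are those of [11, Theorem 3.12]. They are proved in Appendix A.

THEOREM 3.6. *The $W$-condition holds in each of these cases:*

(i) *at every point of $\tilde\Xi$, the cone $\operatorname{pos}W$ contains no line and $W$ has no zero column;*

(ii) *at every point of $\tilde\Xi$, the cone $\operatorname{pos}W$ is a subspace, and its dimension $k$ is the same at all these points;*

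(iii) *$W$ is constant on $\tilde\Xi$.*

**4. Properties of $Q(x)$.** A function with values in $[-\infty,+\infty]$ is called convex if it satisfies the usual inequality under the addition rule of §2.

THEOREM 4.1. *For every distribution of $\xi$, the function $Q$ is convex.*

*Proof.* Let $0<\lambda<1$. If $y_0,y_1$ are feasible in (2.1) for $x_0,x_1$, then $(1-\lambda)y_0+\lambda y_1$ is feasible for $(1-\lambda)x_0+\lambda x_1$. Taking infima gives

$$
Q((1-\lambda)x_0+\lambda x_1,\xi)\le(1-\lambda)Q(x_0,\xi)+\lambda Q(x_1,\xi).
$$

This also holds if either program on the right is infeasible, since the right side is then $+\infty$. Now apply (2.2). ∎

We state (C) under the product-moment hypothesis used in [9, Chap. 2]. By the Cauchy–Schwarz inequality, it is satisfied whenever $\xi\in L_2$.

THEOREM 4.2. *Suppose that $W$ is fixed and that $|q||p|$ and $|q||T|$ are integrable. Then $K_2^s=K_2$, and on this set $Q$ is either identically $-\infty$ or finite and Lipschitz.*

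*Proof.* Let $L$ be the constant of Lemma 2.4, and let $x,x'\in K_2$. For almost every $\xi$, both $p-Tx$ and $p-Tx'$ lie in $\operatorname{pos}W$. For such $\xi$, the lemma turns any $y$ feasible for $x$ into a $y'$ feasible for $x'$ with $|y'-y|\le L|T||x'-x|$. Hence

$$
Q(x',\xi)\le qy+L|q||T||x'-x|.
$$

Taking the infimum over $y$ and then applying (2.2), we obtain

$$
Q(x')\le Q(x)+L\,E\{|q||T|\}\,|x'-x|\qquad(x,x'\in K_2). \tag{4.3}
$$

The lemma with $y=0$ gives $Q(x,\xi)\le L|q||p-Tx|$ almost surely. This bound is integrable, so $K_2^s=K_2$. If $Q$ equals $-\infty$ at one point of $K_2$, then by (4.3) it does so at all of them. Otherwise $Q$ is finite on $K_2$, and (4.3), used in both directions, is the Lipschitz condition. ∎

The variants in [11, Corollaries 4.7 and 4.8] follow at once.

COROLLARY 4.4. *Let $W$ be fixed.*

(i) *The conclusion of Theorem 4.2 holds if $\xi\in L_1$ and either $q$ or the pair $(p,T)$ is fixed. It also holds if $\tilde\Xi$ is bounded.*

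(ii) *If $|q||T|$ is integrable, in particular if only $p$ is random, then either $K_2^s$ is empty or the conclusion of Theorem 4.2 holds.*

*Proof.* In (i), both products are integrable. For (ii), note that the derivation of (4.3) used only the integrability of $|q||T|$. By (4.3), if $Q<+\infty$ at one point of $K_2$, then $Q<+\infty$ throughout $K_2$. The alternative now follows as before. ∎

**Appendix A. Proof of Theorem 3.6.** Call $L$ a *bound* for a matrix $A$ if each $t\in\operatorname{pos}A$ equals $Ay$ for some $y\ge0$ with $|y|\le L|t|$.

LEMMA A1. *If $L$ is a bound for two matrices $A,A'$ of the same size, then $d(\operatorname{pos}A,\operatorname{pos}A')\le2L|A-A'|$.*

*Proof.* Put $\varepsilon=L|A-A'|$. A point $t\in\operatorname{pos}A$ with $|t|\le1$ equals $Ay$ with $y\ge 0$ and $|y|\le L$, so $|A'y-t|\le\varepsilon$. Then $A'y/(1+\varepsilon)$ lies in $\operatorname{pos}A'$, has norm at most $1$, and is within $2\varepsilon$ of $t$. Now exchange $A$ and $A'$. ∎

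Case (iii) of the theorem is immediate. For the other cases, fix $\xi_0\in\tilde\Xi$ and write $W_0=W(\xi_0)$ and $W=W(\xi)$, where $\xi\in\tilde\Xi$. By Lemma A1, either cone is continuous at $\xi_0$ as soon as its generating matrices have a common bound for $\xi$ near $\xi_0$.

*Case* (i). No nonzero $h\ge0$ satisfies $Wh=0$. For if $h_j>0$, then $\operatorname{pos}W$ would contain both the nonzero $j$th column of $W$ and its negative. By (3.2), $D(W)=R^{\bar n}$ throughout $\tilde\Xi$. Moreover, compactness gives an $a>0$ with $|W_0y|\ge2a|y|$ for all $y\ge0$. Thus $1/a$ is a bound for $W$ whenever $|W-W_0|\le a$.

*Case* (ii). Here $\operatorname{pos}W$ is the range of $W$, so $W$ has rank $k$. If $k=0$ we are in case (iii). Otherwise the Moore–Penrose inverse $W^\dagger$ has norm equal to the reciprocal of the $k$th singular value of $W$. Singular values are continuous, so $|W^\dagger|\le B$ near $\xi_0$ for some constant $B$.

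Let $e$ be the vector of ones. Since $-2W_0e\in\operatorname{pos}W_0$, there is an $h_0\ge2e$ with $W_0h_0=0$. Its orthogonal projection on the kernel of $W$ is $h=h_0-W^\dagger(W-W_0)h_0$. For $\xi$ near $\xi_0$ we therefore have

$$
Wh=0,\qquad h\ge e,\qquad |h|\le|h_0|.
$$

For $t\in\operatorname{pos}W$, the vector $y=W^\dagger t+|W^\dagger t|\,h$ is nonnegative and satisfies $Wy=t$. Hence $L=B(1+|h_0|)$ is a bound for $W$.

For $u=W^T\pi+s$ with $s\ge0$, we have

$$
|s|\le\langle h,s\rangle=\langle h,u\rangle\le|h_0||u|.
$$

Replacing $\pi$ by $(W^\dagger)^T(u-s)$ leaves $W^T\pi$ unchanged and gives $|\pi|\le L|u|$. The nonnegative vector $(\pi^+,\pi^-,s)$ then shows that $L+|h_0|$ is a bound for $[W^T,-W^T,I]$. Both cones are thus continuous at $\xi_0$. ∎
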